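\documentclass[11pt]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Lg}{\Lambda^{*}_{good}(r)}
\newcommand{\Lf}{\Lambda_{fru}(r)}
\newcommand{\Ls}{\Lambda_{small}}
\newcommand{\pf}[1]{\medskip\noindent\emph{Proof of #1}:}
\newcommand{\stp}[1]{\medskip\noindent\emph{\underline{#1}}:}
\newcommand{\done}{\hfill\rule{2mm}{2mm}\medskip}

\begin{document}

\title{Sharp Ensemble Asymptotics for Pairwise Dissimilar\\
and Frugal Decompositions of Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the asymptotic value of the minimum size of an $r$-good batch
decomposition when the redundancy graph is uniformly random with $n$ vertices
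and average degree $d$. Two batches suffice until the minimum degree exceeds
$r$. From that point until the optimal batches have bounded size, the answer is
\[
(1+o(1))\left(\frac{r}{(r+1)\,(r+1)!}\cdot\frac{d^{r+1}}{\log d}\right)^{1/r},
\]
and for denser graphs it is $(1+o(1))n/s$ for an explicit integer $s$, away
from a discrete set of critical densities. We then obtain the corresponding
asymptotics for the $r$-frugal chromatic number, down to constant average
degree. In particular, for $2\le d=o(\sqrt{n\log n})$ the square of the random
graph has chromatic number $(1+o(1))\max(\Delta,d^2/(4\log d))$, where $\Delta$
is the maximum degree.

\vspace{0.1in}\noindent\textbf{Key words:} Pairwise dissimilar decompositions;
Frugal colouring; Random graphs; Second moment method; Entropy method.

\vspace{0.1in}\noindent\textbf{AMS Subject Classification:} Primary: 05C80,
05C15, 60C05.
\end{abstract}

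\section{Introduction}\label{intro}

Training data usually reaches a learning algorithm in batches, and it is useful
to control how near duplicates are shared among them. Ganesan~\cite{ganesan}
records the similar pairs of a dataset in a redundancy graph, and calls a
decomposition $r$-good if no data point is similar to more than $r$ points of
any batch other than its own. The main theorem of~\cite{ganesan} states that for
$r\ge2$ and almost all redundancy graphs with $n$ vertices and $m$ edges,
\begin{equation}\label{old}
O\left(\max(m/n,\log n)^{\frac{r+2}{r-1}}\right)
\end{equation}
batches are enough.

If the constraint is also imposed inside a point's own batch, we arrive at
frugal colouring. Hind, Molloy and Reed~\cite{hmr} proved that every graph of
maximum degree $\Delta$ has a proper $r$-frugal colouring with
$O(\Delta^{1+1/r})$ colours, which already lowers the exponent in~(\ref{old}).
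Kang and M\"uller~\cite{km} studied the version that need not be proper. Two
recent papers are closest to ours. Chuet~\cite{chuet} obtained the bound
$O(\Delta^{1+1/r}/(\log\Delta)^{1/r})$ for $C_{2t}$-free and for $K_{r,t}$-free
graphs when $r\ge2$, and showed that a Binomial random graph of large constant
average degree $d$ needs at least
$(4^{r+5}(r+1)!)^{-1/r}d^{1+1/r}/(\log d)^{1/r}$ colours. The case $r=1$ amounts
to colouring the square of the graph. Here Frieze, Kang, Raut, Sweering and
Verbeek~\cite{fkrsv} showed that a random graph needs exactly $\Delta+1$ colours
when $d$ is constant, and $\Theta(d^2/\log d)$ colours when
$\log n\ll d\le n^{1/2-\epsilon}$.

In this paper, we replace these order of magnitude estimates by asymptotic
formulas, for every fixed $r\ge1$. We identify the leading constant, both for
$r$-good decompositions and for frugal colourings, and over most of the range we
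obtain a relative error that is polynomially small in the number of batches. We
also locate the densities at which the form of the answer changes. To our
knowledge, the leading constant was not known for any $r$ in the range where the
maximum degree does not determine the answer.

The lower bounds are first moment estimates. For the upper bounds, we count
balanced colourings as in Achlioptas and Naor~\cite{an}, and strengthen a weak
second moment estimate by concentration, an idea of Frieze~\cite{frieze}. The
few remaining vertices are coloured using sparsity, in the manner of Shamir and
Spencer~\cite{ss} and {\L}uczak~\cite{luczak}, and the surroundings of high
degree vertices are treated separately, as in~\cite{fr,fkrsv}. The usual bounded
differences argument is not strong enough here, since changing the edges at one
vertex can spoil many batches. We use instead the entropy method of Boucheron,
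Lugosi and Massart~\cite{blm}, together with the observation that a \emph{fully
resampled} neighbourhood spoils only logarithmically many batches on average.

The rest of the paper has two parts. Section~\ref{sec_good} contains the result
on $r$-good decompositions and the lower bound arguments.
Section~\ref{sec_fru} contains the result on frugal decompositions and the
construction that gives the upper bounds in both theorems.

\section{Pairwise Dissimilar Decompositions}\label{sec_good}

Consider data points $W_1,\ldots,W_n$, two of which are called similar if they
agree in at least a prescribed fraction of their entries. The \emph{redundancy
graph} $\Gamma$ has vertex set $[n]=\{1,\ldots,n\}$, and its edges are the
similar pairs. A \emph{batch decomposition} is a partition of $[n]$ into
nonempty sets, called batches. We fix an integer $r\ge1$ and write $k:=r+1$
throughout.

\begin{definition}\label{def_good}
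A set $S\subseteq[n]$ is \emph{closed} if every vertex outside $S$ has at most
$r$ neighbours in $S$. A decomposition is \emph{$r$-good} if all its batches are
closed. We let $\Lg$ be the minimum size of an $r$-good decomposition with at
least two batches.
\end{definition}

The definition in~\cite{ganesan} does not ask for two batches. Some such
requirement is needed, because the single batch $[n]$ is vacuously $r$-good. The
other natural way to exclude it is to constrain a point's own batch too, which
is what the proof in~\cite{ganesan} does. We settle that version in
Section~\ref{sec_fru}.

From now on, $\Gamma$ is drawn from the uniform distribution $\PP_{n,m}$ on
graphs with vertex set $[n]$ and $m=m(n)$ edges, and $d_{\min}$ and $\Delta$ are
its minimum and maximum degrees. We abbreviate ``with probability $1-o(1)$ as
$n\to\infty$'' to whp. Logarithms are natural and implied constants do not
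depend on $n$. Set
\[
p:=m\Big/\binom n2,\qquad d:=np,\qquad \rho:=np^{k},
\]
and let $Q=Q(d)>1$ be the solution of
\begin{equation}\label{q_def}
Q^r\log Q=\frac{d^{r+1}}{(r+1)!}.
\end{equation}
As $d\to\infty$, we have
\[
Q=(1+o(1))\left(\frac{r}{(r+1)\,(r+1)!}\cdot\frac{d^{r+1}}{\log d}\right)^{1/r}.
\]
Finally, put $c_r:=\infty$ and $c_s:=(s-1)/\binom sk$ for integers $s\ge k$. The
sequence $c_s$ decreases strictly to zero.

\begin{theorem}\label{thm_good}
Let $r\ge1$ and $\epsilon>0$ be constants. If $d_{\min}\le r$, then $\Lg=2$. In
each of the following cases, whp either $d_{\min}\le r$ or the stated estimate
holds.
\begin{itemize}
\item[(a)] If $\rho=o(\log n)$, then $\Lg=(1+o(1))Q$.
\item[(b)] If $\rho\le n^{-\epsilon}$, then $\Lg=Q+O(Q^{1-c})$ for a constant
$c=c(r,\epsilon)>0$.
\item[(c)] If $c_{s+1}+\epsilon\le\rho/\log n\le c_s-\epsilon$ for a fixed
integer $s\ge r$, then $\Lg=(1+o(1))n/s$.
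\end{itemize}
\end{theorem}

The minimum degree passes $r$ at $d=\log n+r\log\log n+O(1)$
(see~\cite{bollobas}), so at that density $\Lg$ jumps from $2$ to $(1+o(1))Q$.
Since $\Lg$ cannot decrease when edges are added, we also see that $o(n)$
batches suffice whp if and only if
$m=o\big(n^{2-\frac1{r+1}}(\log n)^{\frac1{r+1}}\big)$. The bound~(\ref{old})
gives $o(n)$ batches for $m=o\big(n^{2-\frac3{r+2}}\big)$.

Most of our estimates are proved for the Binomial random graph $G=G(n,p)$, for
which $d$, $\rho$ and $Q$ are defined from $p$ as above. We use two standard
comparisons between the models (Chapter~2 of~\cite{bollobas}, Chapter~1
of~\cite{jlr}). First, for any set $\mathcal A$ of graphs,
\begin{equation}\label{pittel}
\PP_{n,m}(\Gamma\in\mathcal A)\le3\sqrt m\;\PP(G(n,p)\in\mathcal A).
\end{equation}
Second, suppose that $m\ge n/4$, $p_-\le(1-n^{-1/3})p$ and
$(1+n^{-1/3})p\le p_+\le1$. By Chebyshev's inequality for the number of edges,
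there are couplings under which whp
\begin{equation}\label{couple}
G(n,p_-)\subseteq\Gamma,\qquad\text{respectively}\qquad\Gamma\subseteq G(n,p_+).
\end{equation}

We also record some consequences of~(\ref{q_def}). We have
\begin{equation}\label{ident}
\rho=k!\,(Q/n)^r\log Q\qquad\text{and}\qquad(d/Q)^k=k!\,(\log Q)/Q.
\end{equation}
Thus $\rho=o(\log n)$ implies $Q=o(n)$, and $\rho=\Theta(\log n)$ implies
$Q=\Theta(n)$. If $d\to\infty$ and $\rho=O(n^{-\epsilon})$, then
$Q\le n^{1-\epsilon/r}$ for large $n$. The derivative of $\log Q$ with respect
to $\log d$ lies in $(0,2]$, so multiplying $p$ by $1\pm n^{-1/3}$ multiplies
$Q$ by $1+O(n^{-1/3})$.

The only deviation estimate we need is the Chernoff bound: a Binomial random
variable $\xi$ with mean at most $\mu$ satisfies
\begin{equation}\label{chernoff}
\PP(\xi\ge z)\le e^{-\mu}(e\mu/z)^z\qquad\text{for all }z\ge\mu.
\end{equation}

A \emph{star} $(v,A)$ consists of a centre $v$, a set $A$ of $k$ leaves with
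$v\notin A$, and the $k$ edges from $v$ to $A$. The following estimate is used
for both the lower and the upper bounds.

\begin{lemma}\label{lem_star}
Let $\mathcal F$ be a family of stars and put $\mu:=|\mathcal F|p^k$. Suppose
that for every vertex $u$, the leaf sets in $\mathcal F$ that contain $u$ have a
union of size at most $h$, where $h\ge1$ and $hp\le1/2$. Then
\[
\PP(G\text{ contains no star of }\mathcal F)=\exp\left(-\mu+O(\mu hp)\right),
\]
where the implied constant depends only on $r$.
\end{lemma}

\pf{Lemma~\ref{lem_star}} Decreasing events are positively correlated by
Harris' inequality, so the probability is at least
$(1-p^k)^{|\mathcal F|}\ge\exp(-\mu-\mu p^k)$. By Janson's inequality
(Theorem~8.1.1 of~\cite{alon}), it is at most $\exp(-\mu+\mu_2/2)$, where
$\mu_2$ is the expected number of ordered pairs of distinct stars of
$\mathcal F$ that are present in $G$ and share an edge.

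Fix $(v,A)\in\mathcal F$ and let $(v',A')\in\mathcal F$ be another star sharing
an edge with it. If $v'=v$, then $A'$ meets $A$ and has $j$ new leaves for some
$1\le j\le r$. There are at most $2^kh^j$ such stars, each with $j$ new edges.
If $v'\ne v$, then the only shared edge is $vv'$, so $v'\in A$ and $v\in A'$.
There are at most $kh^r$ such stars, each with $r$ new edges. Hence
$\mu_2\le\mu\big(2^k\sum_{j=1}^r(hp)^j+k(hp)^r\big)=O(\mu hp)$.\done

Let $\Ls$ be the minimum size of an $r$-good decomposition in which every batch
has at most $n/2$ vertices.

\begin{lemma}\label{lem_low}
Suppose that $d\to\infty$. If $\rho=o(\log n)$, then whp
\begin{equation}\label{low_a}
\Ls(\Gamma)\ge(1-2\eta)Q,\qquad\text{where }\eta:=Q^{-1/(3k)}+(Q/n)^{1/2}.
\end{equation}
If $\rho\ge(c_{s+1}+\epsilon)\log n$ for a fixed integer $s\ge r$ and a constant
$\epsilon>0$, then whp $\Ls(\Gamma)\ge(1-o(1))n/s$.
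\end{lemma}

\pf{Lemma~\ref{lem_low}} We first work in $G=G(n,p)$ with $d\to\infty$ and
$\rho=O(\log n)$, and begin by bounding the sizes of closed sets. Put
$h:=k+\lceil16k^kn/Q\rceil$. Then $h=O(n/Q)$, and $hp=O(Q^{-1/(2k)})$
by~(\ref{ident}). A vertex outside a given $h$-set has at least $k$ neighbours
in it with probability at least
$\binom hkp^k(1-p)^h\ge\frac12(hp/k)^k$. A set of size $a\in[h,n/2]$ contains at
least $a/(2h)$ disjoint $h$-sets and misses at least $n/2$ vertices. By
independence and~(\ref{ident}), it is closed with probability at most
\[
\exp\left(-\frac n2\cdot\frac a{2h}\cdot\frac12\Big(\frac{hp}k\Big)^k\right)
=\exp\left(-\frac{a\rho h^r}{8k^k}\right)\le Q^{-2a}.
\]
There are at most $(en/h)^a\le Q^a$ sets of size $a$. Therefore
\begin{equation}\label{no_mid}
\text{whp no closed set of $G$ has size in }[h,n/2].
\end{equation}

\stp{Case I} Suppose that $\rho=o(\log n)$, so that $\eta=o(1)$, and put
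$t:=\lfloor(1-\eta)Q\rfloor$. Fix a map $[n]\to[t]$ whose classes have sizes
$s_1,\ldots,s_t<h$, where empty classes are allowed. If all the classes are
closed, then $G$ contains no star with its leaves in one class and its centre
outside that class. By the convexity of $y\mapsto\max(y-k,0)^k$
and~(\ref{ident}), the expected number of these stars is
\[
\sum_{i}(n-s_i)\binom{s_i}kp^k
\ge\Big(1-\frac hn\Big)\frac{\rho t}{k!}\Big(\frac nt-k\Big)^k
=\Big(1-\frac hn\Big)\Big(1-\frac{kt}n\Big)^k\Big(\frac Qt\Big)^rn\log Q.
\]
Each of $h/n$, $t/n$ and $hp$ is $o(\eta)$, while $(Q/t)^r\ge1+\eta$. By
Lemma~\ref{lem_star}, all the classes are closed with probability at most
$Q^{-(1+\eta/2)n}$. There are at most $Q^n$ maps, and $\eta n\ge\sqrt n$. The
union bound and~(\ref{no_mid}) now give $\Ls(G)\ge(1-\eta)Q$ whp.

\stp{Case II} Suppose that $\rho=(c_{s+1}+\epsilon/2)\log n$. Then $h=O(1)$. For
$s<a<h$, Lemma~\ref{lem_star} bounds the expected number of closed $a$-sets by
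\[
n^a\exp\left(-(1-o(1))\rho\binom ak\right)
=n^{a-(1-o(1))(a-1)(c_{s+1}+\epsilon/2)/c_a},
\]
which is $o(n)$ because $c_a\le c_{s+1}$. By Markov's inequality
and~(\ref{no_mid}), whp only $o(n)$ vertices lie in closed sets with size in
$(s,n/2]$. Thus $\Ls(G)\ge(1-o(1))n/s$ whp.

\medskip
A set that is closed in $\Gamma$ is closed in every spanning subgraph of
$\Gamma$. Both bounds therefore pass to $\Gamma$ by~(\ref{couple}). For the
first we take $p_-=(1-n^{-1/3})p$ and use $n^{-1/3}=o(\eta)$, and for the second
we take $np_-^k=(c_{s+1}+\epsilon/2)\log n$.\done

We now prove Theorem~\ref{thm_good}. For the upper bounds we quote
Theorem~\ref{thm_fru} of the next section, whose proof does not use
Theorem~\ref{thm_good}.

\pf{Theorem~\ref{thm_good}} If a vertex $v$ has degree at most $r$, then $\{v\}$
and $[n]\setminus\{v\}$ are both closed, so $\Lg=2$. When $d<0.9\log n$, the
graph $\Gamma$ whp has an isolated vertex~\cite{bollobas}. Passing to a
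subsequence, we may therefore assume that $d\ge0.9\log n$.

We first exclude large batches. Suppose that $d_{\min}>r$ and that $S\ne[n]$ is
closed with $|S|>n/2$. Let $T$ be the vertex set of a component of $\Gamma-S$.
Then $T$ is connected, each of its vertices has at most $r$ neighbours outside
$T$, and $2\le|T|\le n/2$. In $G(n,p)$, a vertex of a given $b$-set has at most
$r$ neighbours outside the set with probability at most $kd^r(1-p)^{n-b-r}$.
These events are independent of each other and of the edges inside the set.
Counting spanning trees, the expected number of sets $T$ as above is at most
\[
\sum_{2\le b\le n/2}\binom nbb^{b-2}p^{b-1}\left(kd^r(1-p)^{n-b-r}\right)^b
\le n\sum_{2\le b\le n/2}\left(k(ed)^ke^{-d(1-b/n)}\right)^b.
\]
For large $n$, the last bracket is at most $e^{-0.89d}$ if $b\le n/10$, and at
most $e^{-0.4d}$ otherwise. The expectation is thus $O(ne^{-1.78d})$.
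By~(\ref{pittel}), such a set exists in $\Gamma$ with probability
$O(n^{3/2}d^{1/2}e^{-1.78d})=o(1)$.

So whp either $d_{\min}\le r$ or $\Lg=\Ls(\Gamma)$, and Lemma~\ref{lem_low}
gives all three lower bounds. For (b), note that $Q\le n^{1-\epsilon/r}$ makes
$\eta$ at most a fixed negative power of $Q$.

For the upper bound in (c) with $s=r$, take any partition into
$\lceil n/r\rceil$ sets of size at most $r$. In all other cases
$n/4\le m\le n^2/4$ for large $n$, so Theorem~\ref{thm_fru} applies. The
decomposition it provides is $r$-good, and has at least two batches if
$d_{\min}>r$. Finally, (\ref{pittel}) and~(\ref{chernoff}) show that whp
$\Delta\le10d=o(Q)$, so the quantity $\Psi$ in Theorem~\ref{thm_fru} equals
$Q$.\done

\section{Frugal Batch Decompositions}\label{sec_fru}

We now limit similarity inside batches as well as across them.

\begin{definition}\label{def_fru}
A set of vertices is \emph{frugal} if no vertex of the graph has more than $r$
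neighbours in it, and \emph{admissible} if it is frugal and spans no edge. We
let $\Lf$ be the minimum size of a decomposition into frugal batches, and
$\chi_r$ the minimum size of a decomposition into admissible batches.
\end{definition}

Thus $\chi_r$ is the $r$-frugal chromatic number of~\cite{hmr}, and $\chi_1$ is
the chromatic number of the square of the graph. Both properties are inherited
by subsets, frugal sets are closed, and $\Delta/r\le\Lf\le\chi_r$.

\begin{theorem}\label{thm_fru}
Let $r\ge1$ and $\epsilon>0$ be constants, suppose that $n/4\le m\le n^2/4$, and
put $\Psi:=\max(\Delta/r,Q)$. Let $\Lambda$ be either of the parameters $\Lf$
and $\chi_r$ of $\Gamma$.
\begin{itemize}
\item[(a)] If $\rho=o(\log n)$, then whp $\Lambda=(1+o(1))\Psi$.
\item[(b)] If $\rho\le n^{-\epsilon}$, then whp $\Lambda=\Psi+O(\Psi^{1-c})$ for
a constant $c=c(r,\epsilon)>0$.
\item[(c)] If $c_{s+1}+\epsilon\le\rho/\log n\le c_s-\epsilon$ for a fixed
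integer $s\ge r$, then whp $\Lambda=(1+o(1))n/s$.
\end{itemize}
\end{theorem}

So once $d_{\min}>r$, forbidding all similarity inside the batches costs nothing
to first order. For $r=1$, part (a) says that whp
\[
\chi(\Gamma^2)=(1+o(1))\max\left(\Delta,\frac{d^2}{4\log d}\right)
\qquad\text{when }2\le d=o\big(\sqrt{n\log n}\big).
\]
The constant $4$ is the one suggested by the result of Atkinson and
Frieze~\cite{af} on the independence number of the square. A staircase like that
in (c) is known for the ordinary chromatic number of very dense random graphs;
see Surya and Warnke~\cite{sw}.

The upper bound rests on two lemmas about $G=G(n,p)$. The first covers almost
all the vertices with the right number of batches, and the second places the
rest.

\begin{lemma}\label{lem_cover}
Let $0<\epsilon<1$ be a constant, and let $s=s(n)\ge k$ be an integer such that
$q:=\lfloor n/s\rfloor\to\infty$. Suppose that one of the following holds:
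\begin{itemize}
\item[(i)] $\rho\binom sk\le(s-1)\log q$ and $s\ge q^{\epsilon}$;
\item[(ii)] $\rho\binom sk\le(1-\epsilon)(s-1)\log q$.
\end{itemize}
Then there is a constant $\gamma=\gamma(r,\epsilon)>0$ such that whp some $q$
admissible sets of $G$ cover all but at most $nq^{-\gamma}$ vertices.
\end{lemma}

\pf{Lemma~\ref{lem_cover}} Put $x:=sp$ and $N:=qs\le n$. Since
$n(x/k)^k\le\rho\binom sk\le s\log q$, we have
\begin{equation}\label{x_small}
qx^k\le k^k\log q.
\end{equation}
In particular, $x=O(q^{-1/(2k)})$. Let $\Omega$ be the set of maps
$\sigma:[N]\to[q]$ whose classes all have size $s$, and let $Z$ be the number of
$\sigma\in\Omega$ whose classes are all admissible in $G$. In Steps 1 and 2 we
show that
\begin{equation}\label{weak}
\PP(Z>0)\ge\exp\left(-O(nq^{-4\gamma})\right)
\end{equation}
for some constant $0<\gamma<1$. In Step 3 we deduce the lemma.

\stp{Step 1} For $\sigma\in\Omega$, let $\mathcal F_\sigma$ be the family of all
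stars whose leaves lie in one class of $\sigma$. The classes are all frugal
exactly when $G$ contains none of these stars. Their expected number is
\[
\mu:=(n-k)p^kq\binom sk\le n\log q.
\]
The classes all span no edge with probability at least
$(1-p)^{ns/2}\ge e^{-nx}$. By Lemma~\ref{lem_star} and Harris' inequality, they
are all admissible with probability at least $\exp(-\mu-O(nx\log q))$.

For $\sigma,\tau\in\Omega$, call the sets $\sigma^{-1}(i)\cap\tau^{-1}(j)$
\emph{cells}, write $a_{ij}$ for their sizes and put
$I(\sigma,\tau):=\sum_{i,j}\binom{a_{ij}}k$. Then
\[
2\mu-\rho I(\sigma,\tau)\le|\mathcal F_\sigma\cup\mathcal F_\tau|\,p^k\le2\mu.
\]
By Lemma~\ref{lem_star} with $h=2s$, both maps are counted by $Z$ with
probability at most $\exp(-2\mu+\rho I(\sigma,\tau)+O(nx\log q))$. Consequently
\begin{equation}\label{ratio}
\frac{\EE Z^2}{(\EE Z)^2}\le e^{O(nx\log q)}M,\qquad
\text{where }M:=\EE_\tau\,e^{\rho I(\sigma,\tau)}.
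\end{equation}
Here $\tau$ is uniform on $\Omega$, and by symmetry $M$ does not depend on
$\sigma$.

\stp{Step 2} We estimate $M$. Put $\beta:=1$ in case (i) and $\beta:=1-\epsilon$
in case (ii). For $0\le a\le s$ we have
$\binom ak/\binom sk\le\frac{a(a-1)}{s(s-1)}$, and so
\[
\rho\binom ak\le\beta\,\frac{a(a-1)}s\log q.
\]
Call a set \emph{big} if its size is at least $2$ and larger than $sq^{-1/8}$.
The cells that are not big contribute at most $nq^{-1/8}\log q$ in total to
$\rho I(\sigma,\tau)$. Summing over the possible families of big cells, we get
\begin{equation}\label{m_sum}
M\le e^{nq^{-1/8}\log q}\sum_{\mathcal A}
\PP(\tau\text{ is constant on each }A\in\mathcal A)
\prod_{A\in\mathcal A}q^{\beta|A|(|A|-1)/s},
\end{equation}
where $\mathcal A$ ranges over the families, possibly empty, of disjoint big
sets each contained in a class of $\sigma$.

The probability that $\tau$ takes prescribed values at $b$ given points can be
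bounded in two ways. It is at most $q^{N-b}/|\Omega|\le(e\sqrt s)^qq^{-b}$,
because $|\Omega|=N!/(s!)^q$, $N!\ge(N/e)^N$ and $s!\le e\sqrt s(s/e)^s$. It is
also at most
\[
\frac{s^b}{N(N-1)\cdots(N-b+1)}\le\frac{s^b}{(N!)^{b/N}}\le\Big(\frac eq\Big)^b.
\]
So it is at most $K(\kappa/q)^b$, where we choose
$(K,\kappa):=((e\sqrt s)^q,1)$ in case (i) and $(K,\kappa):=(1,e)$ in case (ii).
Summing over the $q$ possible values on each set, the term of $\mathcal A$
in~(\ref{m_sum}) is at most $K\prod_{A\in\mathcal A}w_{|A|}$, where
\[
w_a:=\kappa^aq^{-(a-1)(1-\beta a/s)}.
\]
A class of $\sigma$ contains at most one member of $\mathcal A$ of size greater
than $s/2$. Dropping all other disjointness conditions gives
\begin{equation}\label{m_prod}
M\le e^{nq^{-1/8}\log q}\,K\left(e^{\Sigma_1}(1+\Sigma_2)\right)^q,
\end{equation}
where $\Sigma_1$ is the sum of $\binom saw_a$ over the big sizes $a\le s/2$, and
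$\Sigma_2$ is the same sum over $s/2<a\le s$.

In $\Sigma_1$ we have $\binom sa\le(eq^{1/8})^a$ and
$w_a\le e^aq^{-(a-1)/2}\le e^aq^{-a/4}$. Therefore
\[
\Sigma_1\le\sum_{a\ge2}\left(e^2q^{-1/8}\right)^a=O(q^{-1/4}).
\]
In $\Sigma_2$ we have $a\ge2$, so $a-1\ge a/2>s/4$. In case (i) this gives
$w_a\le q^{-(s-a)/4}$ and $\Sigma_2\le(1+q^{-1/4})^s$. As $q\le n/s$ and
$s\ge q^\epsilon$, it follows that
\[
\log K+q\log(1+\Sigma_2)\le q(2+\log s)+nq^{-1/4}
=O\left(nq^{-\epsilon/2}+nq^{-1/4}\right).
\]
In case (ii) we have $K=1$ and $w_a\le e^sq^{-\epsilon s/4}$, so that
$\Sigma_2\le(2eq^{-\epsilon/4})^s=O(q^{-\epsilon/2})$. We substitute these
estimates into~(\ref{m_prod}) and~(\ref{ratio}). The inequality
$\PP(Z>0)\ge(\EE Z)^2/\EE Z^2$ then gives~(\ref{weak}).

\stp{Step 3} Let $Y=Y(G)$ be the minimum of $N-\sum_i|S_i|$ over all disjoint
admissible sets $S_1,\ldots,S_q\subseteq[n]$, each of size at most $s$. Then
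$Y\ge0$, and $Z>0$ implies $Y=0$. Let $G^{(v)}$ be obtained from $G$ by
independently resampling \emph{all} $n-1$ pairs that contain $v$, and put
$Y^{(v)}:=Y(G^{(v)})$. Writing $y_+=\max(y,0)$, we claim that for every
realization of $G$,
\begin{equation}\label{one_side}
\sum_{v}\EE\left[(Y^{(v)}-Y)_+^2\,\middle|\,G\right]\le\nu:=Cn(\log q)^2,
\end{equation}
where $C$ depends only on $r$.

To see this, fix $G$, sets $S_1,\ldots,S_q$ attaining $Y(G)$, and a vertex $v$.
Let $b_i$ be the number of neighbours of $v$ in $S_i\setminus\{v\}$ in the graph
$G^{(v)}$, and put $\xi_i:=(b_i-r)_+$. Remove $v$ from the set containing it, if
there is one, and remove $\xi_i$ of these neighbours from each $S_i$. The
resulting sets are admissible in $G^{(v)}$, so $Y^{(v)}-Y\le1+\sum_i\xi_i$. The
variables $\xi_i$ are independent, and $\PP(b_i\ge j)\le x^j$. For $x\le1/2$ we
get
\[
\EE\xi_i\le\EE\xi_i^2\le\sum_{j\ge1}(2j-1)x^{r+j}\le6x^k.
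\]
By~(\ref{x_small}), the sum $\sum_i\xi_i$ has mean and variance $O(\log q)$.
This proves~(\ref{one_side}).

We turn~(\ref{one_side}) into a lower tail bound by the argument of~\cite{blm}.
We give the details because our resampled blocks overlap. Let $\phi(y)=y\log y$,
let $f$ be a positive function of $G$, and for a set $J$ of pairs let $\EE_J$
denote averaging over the pairs in $J$ with all the others fixed. The sets
$J_v=\{uv:u<v\}$ partition the pairs, so the tensorization inequality for
entropy (see~\cite{blm}) states that
\[
\EE\phi(f)-\phi(\EE f)\le\sum_v\big(\EE\phi(f)-\EE\phi(\EE_{J_v}f)\big).
\]
By Jensen's inequality, the term of $v$ does not decrease if we enlarge $J_v$ to
the set $J$ of all pairs containing $v$. Since $\log\EE_Jf\ge\EE_J\log f$, that
term is then at most
\[
\EE\big[\EE_J(f\log f)-\EE_Jf\cdot\EE_J\log f\big]
=\frac12\EE\big[(f-f^{(v)})(\log f-\log f^{(v)})\big],
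\]
where $f^{(v)}=f(G^{(v)})$. Take $f=e^{-\lambda Y}$ with $\lambda>0$. The pair
$(G,G^{(v)})$ is exchangeable and $1-e^{-y}\le y$, so the last expression is at
most $\lambda^2\EE[f\,(Y^{(v)}-Y)_+^2]$. By~(\ref{one_side}), we obtain
$\EE\phi(f)-\phi(\EE f)\le\nu\lambda^2\EE f$.

In terms of $\psi(\lambda):=\log\EE e^{-\lambda Y}$, this says that
$(\psi(\lambda)/\lambda)'\le\nu$. As $\psi(\lambda)/\lambda\to-\EE Y$ when
$\lambda\to0$, we get $\psi(\lambda)\le-\lambda\EE Y+\nu\lambda^2$. The choice
$\lambda=\EE Y/(2\nu)$ gives
\[
\PP(Y=0)\le e^{\psi(\lambda)}\le\exp\left(-\frac{(\EE Y)^2}{4\nu}\right).
\]
Comparing with~(\ref{weak}), we find that $\EE Y=O(nq^{-2\gamma}\log q)$. By
Markov's inequality, whp $Y\le nq^{-\gamma}/2$. The number of uncovered vertices
is $Y+n-N$, and $n-N<s\le n/q$. The lemma follows.\done

For the next lemma we use the local lemma in the following form. Suppose that
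each of finitely many bad events is determined by some members of a family of
independent random variables. If, for each bad event, the probabilities of the
bad events sharing a variable with it (itself included) sum to at most $1/4$,
then with positive probability no bad event occurs. This is Lemma~5.1.1
of~\cite{alon}, with the weight of each event equal to twice its probability.

\begin{lemma}\label{lem_finish}
Let $0<\gamma\le1/(2r)$ be a constant and suppose that $d\ge(\log n)^{1/4}$.
Then whp $G$ has the following property. Whenever $q$ admissible sets of $G$
cover all but at most $nd^{-\gamma}$ vertices, every spanning subgraph $H$ of
$G$ satisfies
\[
\chi_r(H)\le\max\left(q,\frac{\Delta(H)}r\right)
+O\left(d^{1+1/r-\gamma}+(\log n)^{3/4}\right).
\]
\end{lemma}

\pf{Lemma~\ref{lem_finish}} Degrees, neighbours and distances refer to $G$
unless stated otherwise. Put
\[
\delta:=2d^{-\gamma},\qquad L:=20\delta d,\qquad\ell:=\lceil100\log d\rceil,
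\qquad D:=10d+(\log n)^{2/3}.
\]
Let $B$ be the set of vertices of degree greater than $D$, and let $R$ be the
set of vertices within distance $3$ of $B$.

\stp{Step 1} We show that whp the following all hold.
\begin{itemize}
\item[(P1)] Every set $T$ with $|T|\le4n(\log d)/d$ spans at most $\ell|T|/2$
edges.
\item[(P2)] For every set $U$ with $|U|\le\delta n$, at most $n(\log d)/d$
vertices have more than $L$ neighbours in $U$.
\item[(P3)] At most $n/d$ vertices have degree greater than $2d$.
\item[(P4)] We have $|R|\le n/d$, and from any vertex there are at most $D$
paths of length at most $3$ that end in $B$.
\end{itemize}

For (P1), let $t=|T|$ and $y:=etd/(n\ell)$. Then $y\le1/e$ and $en/t\le d/y$.
By~(\ref{chernoff}), some set of size $t$ violates (P1) with probability at most
\[
(en/t)^ty^{\ell t/2}\le\big(dy^{\ell/2-1}\big)^t\le\big(ed^{-49}\big)^t,
\]
and the sum over $t\ge1$ is $o(1)$.

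If (P2) fails, then there are sets $U$ and $U'$, of sizes
$\lfloor\delta n\rfloor$ and $w:=\lceil n(\log d)/d\rceil$, such that at least
$Lw/2=10\delta dw$ edges have one end in $U$ and the other in $U'$. For fixed
sets, the number of such edges is Binomial with mean at most $\delta dw$. So
by~(\ref{chernoff}), this has probability at most
$e^{-10\delta dw}\le d^{-10\delta n}$. Since $w\le\lfloor\delta n\rfloor\le n/2$,
there are at most $(e/\delta)^{2\delta n}\le d^{2\delta n}$ choices of the sets,
and (P2) follows. Property (P3) follows from Markov's inequality, as a degree
exceeds $2d$ with probability at most $(e/4)^d$.

For (P4), note that a given vertex lies in $B$ with probability at most
$e^{-D}$. If $d\ge\log n$, then whp $B$ is empty, so suppose that $d<\log n$.
Then whp all degrees are at most $10\log n$ and $|B|\le ne^{-D/2}$, which gives
$|R|\le n/d$. Next put $j:=\lceil(\log n)^{1/2}\rceil$. If some vertex has $j$
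members of $B$ within distance $3$, then $G$ contains a tree on $t\le3j+1$
vertices, $j$ of which each have at least $D-t\ge10d+\frac12(\log n)^{2/3}$
neighbours outside the tree. By independence and~(\ref{chernoff}), this has
probability at most
\[
\sum_{t\le3j+1}\binom ntt^{t-2}p^{t-1}2^te^{-j(\log n)^{2/3}/2}
\le\sum_{t\le3j+1}n(2ed)^te^{-(\log n)^{7/6}/2}=o(1).
\]
Finally, three distinct paths of length at most $3$ with the same ends form a
subgraph with at most $8$ vertices and with more edges than vertices. Such a
subgraph exists with probability $O(d^9/n)=o(1)$. So whp the number of paths in
(P4) is at most $2j\le D$.

\medskip
We now fix a graph $G$ satisfying (P1)--(P4), a cover as in the statement, and a
spanning subgraph $H$. Every set that is admissible in $G$ is admissible in $H$.

\stp{Step 2} We deal with the vertices near $B$. By (P4), a greedy colouring
splits $B$ into at most $D+1$ sets in which all distances are at least $3$.
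These sets are admissible.

Let $X$ be the set of vertices outside $B$ that have a neighbour in $B$, and let
$X_2\subseteq X$ consist of those with at least two. We colour $X$ greedily,
taking the vertices of $X_2$ first. At a vertex $u$ we forbid
\begin{itemize}
\item the colour of each coloured vertex that is the last but one vertex of a
path of length $2$ or $3$ from $u$ to $B$;
\item if $u\notin X_2$, each colour already used $r$ times on the
$H$-neighbours of the unique neighbour of $u$ in $B$.
\end{itemize}
By (P4), at most $\Delta(H)/r+D+1$ colours are needed.

We check that the colour classes stay admissible in $H$ when $u$ is coloured.
Every earlier vertex $u'$ has a neighbour $b'\in B$. If $u'$ is adjacent to $u$,
then the path $uu'b'$ forbids its colour. Now let $v$ be an $H$-neighbour of
$u$. If $v\notin B$, then the path $uvu'b'$ forbids the colour of each earlier
neighbour $u'$ of $v$. The same holds if $v\in B$ and $u\in X_2$, because then
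$u'\in X_2$ and we can choose $b'\ne v$. If $v\in B$ and $u\notin X_2$, then the
second rule ensures that $v$ has at most $r$ neighbours in $H$ with the colour
of $u$.

Delete the vertices of $R$ from the $q$ given sets. What remains of them is at
distance at least $3$ from $X$, so each of them can be merged with a different
colour class of $X$. Including the sets that cover $B$, we have used at most
$\max(q,\Delta(H)/r)+2D+2$ sets, all admissible in $H$. Let $U$ be the set of
vertices that are still uncovered. Then $|U|\le nd^{-\gamma}+|R|\le\delta n$.
Since $U$ avoids $B\cup X$, all vertices of $U$ and all their neighbours have
degree at most $D$.

\stp{Step 3} We split $U$ into few admissible sets. Let $T_0$ be the set of all
vertices that have degree greater than $2d$ or more than $L$ neighbours in $U$.
By (P2) and (P3), $|T_0|\le2n(\log d)/d$. Starting from $T_0$, repeatedly add a
vertex that has more than $\ell$ neighbours in the current set, and let $T$ be
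the final set. If $T_0$ is empty, then so is $T$. Otherwise there are fewer than
$|T_0|$ additions, since after $|T_0|$ of them we would have $2|T_0|$ vertices
spanning more than $\ell|T_0|$ edges, contrary to (P1). So
$|T|\le4n(\log d)/d$, and every vertex outside $T$ has at most $\ell$ neighbours
in $T$.

Consider $U\cap T$ first. By (P1), every subgraph of $G[T]$ has a vertex of
degree at most $\ell$, so we can orient $G[T]$ with all out-degrees at most
$\ell$. Orient the edges between $T$ and its complement towards $T$. All
out-degrees are still at most $\ell$. For $S\subseteq U\cap T$, we count the
paths $uvu'$ with $u,u'\in S$. At most $|S|\ell D$ of them have an edge directed
towards $v$, and at most $|S|D\ell$ have both edges directed away from $v$.
Also, $S$ spans at most $\ell|S|$ edges. Hence $S$ spans at most $3\ell D|S|$
edges of the square of $G$. As this holds for every $S$, a greedy colouring of
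the square splits $U\cap T$ into at most $6\ell D+1$ admissible sets.

Now let $u\in U\setminus T$. It has at most $\ell$ neighbours in $T$, each of
degree at most $D$. It has at most $2d$ neighbours in all, and those outside $T$
each have at most $L$ neighbours in $U$. Therefore $u$ lies in at most
\[
F:=\ell D^r+2dL^r
\]
$k$-subsets of $U\setminus T$ that have a common neighbour. Colour
$U\setminus T$ uniformly and independently with
$t:=\lceil16k(F^{1/r}+d)\rceil$ colours. The bad events are that such a
$k$-subset is monochromatic, or that an edge is monochromatic. Those involving a
given vertex have total probability at most $F/t^r+2d/t\le1/(4k)$, and each bad
event involves at most $k$ vertices. By the local lemma, $U\setminus T$ splits
into at most $t=O(\ell D+d^{1+1/r-\gamma})$ admissible sets.

Altogether we have used $\max(q,\Delta(H)/r)+O(\ell D+d^{1+1/r-\gamma})$ sets.
It remains to note that $\ell D=O(d\log d+(\log n)^{3/4})$, and that
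$d\log d=O(d^{1+1/r-\gamma})$ because $\gamma\le1/(2r)$.\done

\pf{Theorem~\ref{thm_fru}} We may assume that $\epsilon<1/2$. Since $m\ge n/4$,
whp $\Delta\ge\log n/(2\log\log n)$ (Chapter~3 of~\cite{bollobas}), and so whp
\begin{equation}\label{log_small}
(\log n)^{3/4}=O(\Psi^{4/5}).
\end{equation}

We begin with the lower bounds. A decomposition has at most one batch of size
greater than $n/2$, and a frugal batch can be cut into three frugal sets of size
at most $n/2$. Thus $\Lf\ge\max(\Delta/r,\Ls-2)$. If $d\le(\log n)^{1/4}$, then
$Q=O((\log n)^{1/2})$ and whp $\Psi=\Delta/r$. Otherwise Lemma~\ref{lem_low}
applies. This gives the lower bounds in (a), (b) and (c), where in (b) we again
use that $\eta$ is at most a fixed negative power of $Q$.

For the upper bounds, put $d_+:=\max\big((1+n^{-1/3})d,(\log n)^{1/4}\big)$, and
let $\rho_+$ and $Q_+$ be the parameters of $G=G(n,d_+/n)$. By~(\ref{couple}),
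we may assume that $\Gamma\subseteq G$ whp. Suppose that an integer $s$
satisfies the hypotheses of Lemma~\ref{lem_cover} for $G$, and that
$q=\lfloor n/s\rfloor\ge d_+$. We apply Lemma~\ref{lem_cover} and then
Lemma~\ref{lem_finish} with $H=\Gamma$, decreasing $\gamma$ if necessary, to get
that whp
\begin{equation}\label{upper}
\chi_r(\Gamma)\le\max(q,\Delta/r)+O\left(d_+^{1+1/r-\gamma}+(\log n)^{3/4}\right).
\end{equation}
It remains to choose $s$.

\stp{Case I} Suppose that $\rho=o(\log n)$, as in (a) and (b). Then $Q_+=o(n)$
and
\[
Q_+\le Q+O\big(Q^{2/3}+(\log n)^{1/2}\big).
\]
Also $Q_+=d_+^{1+1/r-o(1)}$. Hence $Q_+\ge d_+$ for large $n$, and
by~(\ref{log_small}) the error term in~(\ref{upper}) is $O(\Psi^{1-c})$ for some
$c=c(r,\gamma)>0$. For every $s\ge k$, the identity~(\ref{ident}) gives
\begin{equation}\label{check}
\frac{\rho_+}{s-1}\binom sk\le\frac{\rho_+s^r}{k!}
=\left(\frac{sQ_+}n\right)^r\log Q_+.
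\end{equation}

For (a), fix $0<\zeta<1$ and take $s:=\lfloor(1-\zeta)n/Q_+\rfloor$, which tends
to infinity. Then $q=(1+o(1))Q_+/(1-\zeta)\ge Q_+$. By~(\ref{check}), condition
(ii) of Lemma~\ref{lem_cover} holds with $\zeta$ in place of $\epsilon$. As
$\zeta$ is arbitrary, (\ref{upper}) proves (a).

For (b), we have $\rho_+=O(n^{-\epsilon})$, so $Q_+\le n^{1-\epsilon/r}$. Take
$s:=\lfloor n/\lceil Q_+\rceil\rfloor$. For large $n$,
\[
s\ge n^{\epsilon/(2r)}\ge q^{\epsilon/(2r)},\qquad sQ_+\le n,\qquad
Q_+\le q\le(1+1/s)\lceil Q_+\rceil.
\]
By~(\ref{check}), condition (i) holds with $\epsilon/(2r)$ in place of
$\epsilon$. Since $q=Q_++O(Q_+^{1-\epsilon/(2r)})$, (\ref{upper}) proves (b).

\stp{Case II} Suppose that $\rho$ and $s$ are as in (c). If $s\ge k$, we use
this same $s$. For large $n$,
\[
\rho_+\binom sk\le\Big(1-\frac{\epsilon}{2c_s}\Big)(s-1)\log n,
\]
and $\log q=(1-o(1))\log n$, so condition (ii) holds with a smaller constant.
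Moreover $n^{1/2}\le d_+\le q$ and
$d_+^{1+1/r}=n\rho_+^{1/r}=O(n\log n)$. The error term in~(\ref{upper}) is
therefore $o(n)$. Whp $\Delta\le2d_+=o(n)$, and we get
$\chi_r(\Gamma)\le(1+o(1))n/s$.

Finally let $s=r$. There is nothing to prove if $r=1$, so let $r\ge2$. Every
$r$-set is frugal. A set of $t=\lceil\sqrt n\rceil$ vertices contains
$\Theta(t^2)$ $r$-sets that pairwise share at most one vertex. As
$d_+/n\le2/3$, all of them span an edge of $G$ with probability at most
$e^{-c't^2}$, for some constant $c'>0$. By the union bound over at most $n^t$
sets, whp every $t$-set contains an admissible $r$-set. We remove such $r$-sets
one at a time and make the last vertices singletons, which gives
$\chi_r(\Gamma)\le n/r+t$.\done

\noindent\emph{\underline{Future Work}}: Our theorems do not give the asymptotic
value when $\rho/\log n$ tends to one of the critical constants $c_s$. There,
monotonicity only places it between $(1-o(1))n/s$ and $(1+o(1))n/(s-1)$. Also,
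the proof of Lemma~\ref{lem_cover} is not constructive, and it would be
interesting to know how close to $Q$ batches an efficient algorithm can get.

\end{document}
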